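# Average-Case Inference in Collective Graphical Models Below One Sighting per Individual

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference in collective graphical models (CGMs) when the observed counts have Poisson noise and are generated by the model. In the worst case, inference is NP-hard on a four-node tree at every noise level. We show that this hardness disappears on typical data if the expected number of times any individual is counted is at most a constant $\lambda<1$. For arbitrary nonnegative potentials, one can then approximately sample the posterior, and estimate posterior means and the likelihood, in time polynomial in the population size, the size of the junction tree tables and the inverse error. The exponent depends only on $\lambda$. We also prove a converse, assuming that noisy 3-XOR with linearly many equations requires exponential time. Once the detection rate exceeds a large constant, estimating posterior means to a small constant accuracy requires exponential time on the four-node tree, even on typical data.

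## 1. Introduction

Collective graphical models (Sheldon & Dietterich, 2011) describe a population whose members independently follow a graphical model and are observed only through counts. The standard example is bird migration. Each bird follows a Markov chain over locations, and volunteers report how many birds they see at each place and time. The reports do not say which sightings were of the same bird. Inference is the task of recovering the hidden counts, such as the number of birds that flew between two places. It is the main subroutine in learning the model.

Sheldon, Sun, Kumar & Dietterich (2013) identified two obstacles. Exact inference on a four-node tree cannot be polynomial in both the population size $M$ and the number of states $L$ unless P=NP. On general graphs, the cost of message passing can be doubly exponential in the clique width $K$. They proved hardness for exact counts and expected that noise would not help. For Poisson noise they therefore proposed a convex approximation, which they evaluated empirically.

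We show that Poisson noise does help, provided the data come from the model. The relevant parameter is $\lambda$, the expected number of times an individual is sighted during the whole survey.

Our first contribution is an algorithm for every fixed $\lambda<1$. On typical data, it samples the posterior of a CGM with $N$ variables to accuracy $\varepsilon$ in time polynomial in $M$, $N$, $L^K$ and $1/\varepsilon$. Both obstacles therefore vanish in this regime. The potentials are unrestricted, and may be those of the NP-hardness proof. The data need not be uninformative: as $\lambda$ approaches one, about 63% of the population is seen and 26% is seen more than once.

Our second contribution is the structural result behind the algorithm. Draw two independent posterior groupings of the sightings into individuals, and link two sightings if either grouping puts them together. When $\lambda<1$, the linked components have logarithmic size with high probability, whatever the individual model. This can fail for every $\lambda>1$.

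Our final contribution shows that some bound on $\lambda$ is needed. Assume that noisy 3-XOR is exponentially hard. Then, for all sufficiently large constant $\lambda$, inference on the four-node tree takes exponential time on typical data. Under this assumption, changing the detection rate by a constant factor moves the problem from polynomial to exponential time. We do not locate the transition exactly.

## 2. Related Work

Sheldon & Dietterich (2011) gave a Gibbs sampler for CGMs. The convex approximation of Sheldon et al. (2013) led to message passing algorithms (Sun et al., 2015) and to optimal transport methods (Singh et al., 2020). Liu et al. (2014) derived a Gaussian limit for a fixed model as $M\to\infty$. These works give no polynomial-time guarantee for the true posterior when $M$ and $L$ grow together.

Worst-case approximation schemes exist for problems with two-way structure. Examples are the permanent (Jerrum et al., 2004) and, recently, two-way tables and flows with log-concave weights (Chen & Liu, 2026). Theorem 2 below rules out such a scheme for general tree-structured CGMs unless NP=RP.

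With a Poisson population, our sightings form a cluster process (Neyman & Scott, 1958), and the posterior is a distribution on weighted hypergraph matchings. Correlation decay algorithms for such distributions need bounds on degrees and activities (Song et al., 2019). Neither is bounded here.

Our proof borrows several ideas.

- Comparing two samples through their components of disagreement follows van den Berg & Maes (1994).
- Canonical paths with a complementary encoding, and the enlargement of the state space, come from Jerrum & Sinclair (1989).
- Weak Poincaré inequalities (Röckner & Wang, 2001) were combined with annealing for average-case sampling by Huang et al. (2025).
- Our bottom-up random lists and their variance analysis follow the approach of Meel & de Colnet (2024); see also Arenas et al. (2021).

The new ingredients are the comparison between detection rates in Theorem 4 and the weights in Eq. (6). Together they remove all conditions on the potentials.

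Hardness assumptions for random sparse parity equations go back to Feige (2002) and Alekhnovich (2003). The exponential form we use is supported by linear-degree sum-of-squares lower bounds (Grigoriev, 2001; Schoenebeck, 2008) and is consistent with known algorithms (Basu et al., 2026). A cryptographic assumption is to be expected, since average-case hardness of posterior sampling implies one-way functions (Impagliazzo & Luby, 1989).

## 3. Problem Statement

**Generative Model.** The individual model is a distribution $\mu(x)\propto\prod_C\phi_C(x_C)$ on $[L]^N$, with $L\ge2$ and $\phi_C\ge0$. The sets $C$ are the cliques of a given junction tree. There are at most $N$ of them, each of size at most $K$, so $K=2$ for a tree. We write $D=NL^K$. The population consists of $M$ independent draws from $\mu$, and $\mathbf n$ denotes its contingency tables on the cliques.

**Observations.** A *cell* is an event $a=\{x:x_V=v\}$, where $V$ is contained in a clique. Let $n_a$ be the number of individuals in $a$. For each cell in a given collection we independently observe
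$$y_a\sim\mathrm{Pois}(\alpha_an_a).$$
Equivalently, each individual in $a$ produces $\mathrm{Pois}(\alpha_a)$ anonymous *sightings* there. The expected number of sightings of an individual with configuration $x$ is
$$\lambda(x)=\sum_{a\ni x}\alpha_a .$$
Sheldon et al. (2013) observe the node tables of a set $U$ at a common rate $\alpha$. In that case $\lambda(x)=\alpha|U|$.

**Inference Problems.** We wish to sample from $p(\mathbf n\mid y)$, to estimate $E[\mathbf n\mid y]$, and to estimate $p(y)$. A guarantee on *typical data* holds for every model in the stated class, with high probability over $y$ drawn from that model. Running times count arithmetic operations. Exponentials and draws from elementary distributions have unit cost.

## 4. Computational Complexity

We begin with the main result, which is proved in Section 5.

**Theorem 1.** *Fix $0<\lambda<1$. There is a randomized algorithm that takes a CGM with $\lambda(x)\le\lambda$ for all $x$, observations $y$, and $\varepsilon\in(0,1)$, and runs in time*
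$$(MNL^K/\varepsilon)^{O((1-\lambda)^{-2})}.$$
*For all $y$ in a set of probability at least $1-\varepsilon$ under the model:*

*(a) it samples the population, and hence $\mathbf n$, within total variation distance $\varepsilon$ of the posterior;*

*(b) with probability at least $1-\varepsilon$, it returns every entry of $E[\mathbf n\mid y]$ within $\varepsilon$, and $p(y)$ within a factor $1\pm\varepsilon$.*

The next two results explain the hypotheses. Both concern the *four-node star*, which has a hidden center $X_0$ and leaves $X_1,X_2,X_3$ observed at rate $\alpha$. The first is a direct consequence of the reduction of Sheldon et al. (2013).

**Theorem 2.** *Fix $\alpha>0$. Unless NP=RP, no algorithm polynomial in $M$ and $L$ samples the posterior of the four-node star within total variation distance $1/2$ for every $y$ with $p(y)>0$.*

*Proof.* Take a three-dimensional matching instance on three sets of size $M$. Let $X_0$ be a uniform hyperedge and let the leaves be its elements. Set $y_a=1$ for every element $a$. Each of the $M$ elements of each leaf must then be occupied, so each is occupied exactly once. If a perfect matching exists, then $p(y)>0$ and every population in the support of the posterior is such a matching. □

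For hardness on typical data we use *noisy 3-XOR*. There is a uniform secret $u\in\mathbb F_2^k$. An instance consists of $m=Ck$ independent uniform triples in $[k]^3$. The $j$th triple $(i_1,i_2,i_3)$ comes with the value $b_j=u_{i_1}+u_{i_2}+u_{i_3}+e_j$, where the $e_j$ are independent Bernoulli$(p_0)$ bits.

**Hypothesis X.** *For every $p_0\in(0,1/4)$ and every sufficiently large integer $C$, there is $c>0$ for which the following task cannot be done in randomized time $2^{ck}$: for all large $k$, find with probability at least $1/4$ an assignment that violates at most $m/4$ equations.*

**Theorem 3.** *Under Hypothesis X, there are constants $\alpha_0,\varepsilon_0,c_0>0$ such that the following holds for every $\alpha\ge\alpha_0$, and also for exact observations. No algorithm running in time $2^{c_0L}$ can, for every four-node star with $M=O(L)$, estimate all entries of $E[\mathbf n\mid y]$ within $\varepsilon_0$ with probability $9/10$ over $y\sim p(y)$ and its own randomness.*

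*Proof.* Suppose such an algorithm exists. We build a model whose counts reveal a system of parities and almost nothing else. Symbols introduced in this proof are local to it.

Put $p_0=(1-e^{-1/10})/2<1/20$ and $\zeta=10^{-4}$. We choose the remaining constants in this order: $C$ large, $\rho$ large, $R$ large, $q$ small, $\alpha_0$ large.

*The model.* Fix the triples, and suppose variable $i$ occurs $d_i$ times. Introduce bits $u_{i,0}=u_i,u_{i,1},\dots,u_{i,d_i}$, with one new copy for each occurrence, and noise bits $e_j$. There are $4m$ *checks*:

- a link $u_{i,r-1}+u_{i,r}$ for each occurrence;
- for each equation $j$, the sum of $e_j$ and the three copies assigned to that equation.

Each bit lies in at most three checks, and each check contains at most four bits. Write $s_h$ for the value of check $h$. Then $b_j$ is the sum of at most $1+d_{i_1}+d_{i_2}+d_{i_3}$ check values.

The state of a leaf is a check or the symbol $\bot$. Each state of $X_0$, called a *type*, determines the three leaves.

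- Each bit has a type whose leaves list the checks containing that bit, padded with $\bot$. Its expected count is $\rho$ for a bit $u_{i,r}$ and $1/20$ for a bit $e_j$.
- Each check $h$ has three padding types $(h,h,\bot)$, $(h,\bot,h)$ and $(\bot,h,h)$, each with expected count $R$.
- A null type $(\bot,\bot,\bot)$ takes the remaining probability.

Let $\Lambda$ be the expected number of non-null individuals, and take $M=\lceil\Lambda/q\rceil$. Then $L=k+16m+1$ and $M=O(L)$. Define the value of each bit to be the parity of the count of its type.

In the *Poisson version* of this model, the non-null counts are independent Poisson variables with the stated means. The count of $\bot$ at a leaf is $M$ minus the other counts there, truncated at zero. The two versions are within total variation distance $q$, because $\mathrm{Bin}(M,\Lambda/M)$ and $\mathrm{Pois}(\Lambda)$ are within $\Lambda/M$ (Barbour & Hall, 1984). In the Poisson version, the $e_j$ are independent Bernoulli$(p_0)$ bits.

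Let $n_h\in\mathbb Z^3$ hold the counts of state $h$ at the three leaves, and let $z_h$ hold the counts of the bit types in $h$. The entries of $n_h$ sum to $s_h$ modulo two. The vectors $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$ generate all integer vectors with even sum. A fixed shift changes $\mathrm{Pois}(R)$ by $O(R^{-1/2})$ in total variation. So in the Poisson version:

$(\ast)$ For any two values of $z_h$ that give the same $s_h$, the total variation distance between the conditional laws of $n_h$ tends to zero as $R\to\infty$.

*The data determine most of the secret.* Work in the Poisson version with random triples. Take $C$ large. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every assignment violates a fraction of the equations within $\zeta/10$ of
$$\varphi(d)=\tfrac12-(\tfrac12-p_0)(1-2d)^3,$$
where $d$ is its relative distance from $u$. The function $\varphi$ is increasing, with $\varphi(\zeta)\ge p_0+2\zeta$ and $\varphi(d)\le p_0+3d$.

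The entries of $n_h$ have bounded means. Hence rounding $y/\alpha$ recovers each $s_h$ with probability tending to one, uniformly, as $\alpha\to\infty$. Each $b_j$ involves $O(C)$ checks in expectation. So for $\alpha\ge\alpha_0$, with probability at least $1-\zeta$, we recover all but a fraction $\zeta/10$ of the $b_j$.

When both events hold, the assignment $\bar u$ that best fits the recovered values is within relative distance $\zeta$ of $u$. For $q\le\zeta$ and large $k$, it follows that in the actual model
$$\frac1k\sum_i\Pr(\bar u_i\ne u_i)\le4\zeta .$$

*Posterior means reveal the secret.* Let $z_i$ be the count of the type of $u_i$. The mean of $\mathrm{Pois}(\rho)$ given its parity is $g(0)=\rho\tanh\rho$ or $g(1)=\rho\coth\rho$. Put $\Delta=g(1)-g(0)>0$ and $\varepsilon_0=\Delta/4$. We claim that in the actual model, for any fixed triples,
$$\big|E[(z_i-g(u_i))f(y)]\big|\le\zeta\Delta\quad\text{whenever }|f|\le1 .$$

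In the Poisson version, the expectation becomes zero if $y$ is generated using a fresh copy of $z_i$ with the same parity. By $(\ast)$ and dominated convergence, this replacement changes the expectation by $o(1)$ as $R\to\infty$, uniformly in $f$ and the triples. Passing to the actual model changes it by $O_\rho(\sqrt q)$, by coupling and Cauchy–Schwarz. This proves the claim.

Set $v_i=(E[z_i\mid y]-g(0))/\Delta$. The claim gives $E|v_i-E[u_i\mid y]|\le\zeta$. Since $\bar u$ is a function of the triples and $y$,
$$\frac1k\sum_iE|v_i-u_i|\le\zeta+\frac2k\sum_i\Pr(\bar u_i\ne u_i)\le9\zeta .$$

The count $z_i$ is an entry of an edge table. When the algorithm succeeds, it therefore estimates $v_i$ within $1/4$, and rounding gives $u_i$ unless $|v_i-u_i|\ge1/4$. By Markov's inequality, more than $k/20$ indices are exceptional with probability at most $720\zeta$. An assignment within relative distance $1/20$ of $u$ violates at most $m/4$ equations. Call finding an assignment with so few violations *success*. We conclude that running the algorithm on the Poisson version gives success with probability at least $4/5$.

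*Simulating the data.* Given a noisy 3-XOR instance, perform the following trial.

1. Add a known uniform vector to the secret by updating $b$.
2. Choose the link values uniformly, and set the equation checks to agree with $b$.
3. Draw each $n_h$ independently from its law given $s_h$ in the Poisson version.
4. Fill in the counts of $\bot$, generate $y$, run the algorithm and round.

Condition on $\iota$, the triples together with the noise bits. Let $\mathsf P_\iota$ and $\mathsf Q_\iota$ be the joint laws of the bits, leaf counts and output in the Poisson version and in a trial. Under $\mathsf Q_\iota$ the bits $u_{i,r}$ are uniform. The parity of $\mathrm{Pois}(\rho)$ has relative entropy at most $e^{-4\rho}$ from a uniform bit. The chain rule and convexity give
$$E_\iota\,\mathrm{KL}(\mathsf P_\iota\|\mathsf Q_\iota)\le(k+3m)e^{-4\rho}+\sum_hI(z_h;n_h\mid s_h,\text{triples}).$$

The law of $z_h$ has finite entropy and does not depend on $R$. By $(\ast)$, its conditional law given $n_h$ converges in probability to its conditional law given $s_h$. Fatou's lemma, applied to the conditional entropy, shows that the mutual information tends to zero. The convergence is uniform, because checks have only finitely many shapes. So for any $\kappa>0$ we can choose $\rho$ and $R$ to make the right side at most $\kappa k$.

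With probability at least $1/2$ over $\iota$, we have both $\mathsf P_\iota(\text{success})\ge1/2$ and $\mathrm{KL}(\mathsf P_\iota\|\mathsf Q_\iota)\le10\kappa k$. Every event $F$ satisfies
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\ge\mathsf P(F)\log(1/\mathsf Q(F))-\log2,$$
so for these $\iota$ we have $\mathsf Q_\iota(\text{success})\ge e^{-20\kappa k}/4$.

Trials are independent given $\iota$, and success can be tested. Thus $\lceil e^{21\kappa k}\rceil$ trials solve the instance with probability at least $1/2-o(1)$. For small $\kappa$ and $c_0$ this contradicts Hypothesis X. □

## 5. Approximate Marginal Inference

We now prove Theorem 1. Until the last step, the population is a Poisson process on $[L]^N$. Its intensity $\nu$ has total mass at most $M$ and factorizes over the junction tree. We write $P$ for the resulting law.

**Partitions of the Sightings.** Label the sightings in each cell in uniformly random order, and let $Y$ be the set of all sightings. We use the same letter for a sighting and its cell. The individuals induce a partition $\pi$ of $Y$.

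Put $\tilde\nu(x)=\nu(x)e^{-\lambda(x)}$. For sets of sightings $S,B$ and a family $\tau$ of disjoint sets, define
$$w(S)=\sum_x\tilde\nu(x)\prod_{a\in S}\alpha_a\mathbf 1\{x\in a\},\qquad W(\tau)=\prod_{S\in\tau}w(S),\qquad Z(B)=\sum_{\tau\text{ partitions }B}W(\tau),$$
with $Z(\emptyset)=1$. Both $w$ and $Z$ depend only on the vector $b$ of cell counts, so we also write $w(b)$ and $Z(b)$. Put $b!=\prod_ab_a!$ and $|b|=\sum_ab_a$. For disjoint sets,
$$Z(B\cup B')\ge Z(B)Z(B').\tag{1}$$

The numbers $k_b$ of individuals whose sightings have count vector $b\ne0$ are independent $\mathrm{Pois}(w(b)/b!)$ variables. Given these numbers, there are $y!/\prod_b(b!^{k_b}k_b!)$ equally likely partitions. Hence, with $\Lambda=\sum_x(\nu(x)-\tilde\nu(x))$,
$$P(y)=\frac{e^{-\Lambda}Z(y)}{y!},\qquad \Pi(\pi):=P(\pi\mid y)=\frac{W(\pi)}{Z(Y)}.\tag{2}$$

Given $\pi$, the individuals behind its blocks are independent. The one behind $S$ has law proportional to $\tilde\nu$ restricted to the intersection of the cells of $S$. The unseen individuals form an independent Poisson process with intensity $\tilde\nu$.

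The junction tree algorithm samples all of these and computes $w$. So it suffices to sample from $\Pi$. We can also compute $Z(B)$ by a recursion over subsets, using $O(3^{|B|})$ operations and evaluations of $w$.

**Two Posterior Samples.** Two partitions of a set define a bipartite multigraph. Its vertices are their blocks, and each element is an edge joining the two blocks that contain it. The *components* of the pair are the edge sets of the connected components. The pair is *connected* if it has one component.

**Theorem 4.** *Suppose $\lambda(x)\le\lambda<1$ for all $x$, and put $\theta=\lambda e^{1-\lambda}<1$. Draw $y\sim P$, and then draw $\pi,\pi'$ independently from $\Pi$. The expected number of components with more than $s$ sightings is at most $eM\theta^s$.*

*Proof.* Let $c_j$ be the expected number of components of size $j$. At any detection rates $\sum_jc_j\le M$, because each component contains a block of $\pi$. We will compare $c_j$ with its value at higher rates.

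Let $J(b)$ be the sum of $W(\sigma)W(\tau)$ over connected pairs of partitions of a set with count vector $b$. All sums omit vectors for which $Z$ vanishes. A given subset of $Y$ with count vector $b$ is a component with probability $J(b)Z(y-b)^2/Z(y)^2$. Writing $y=z+b$ and using (2),
$$c_j=\sum_{|b|=j}\frac{J(b)}{b!}\sum_z\frac{e^{-\Lambda}Z(z)^2}{z!\,Z(z+b)} .$$

Let $r(b)=E\prod_a(\alpha_an_a)^{b_a}$. Let $P^b$ be the law of the observations after the law of the population is reweighted in proportion to $\prod_an_a^{b_a}$. The form of the Poisson probabilities gives
$$P^b(z)=\frac{(z+b)!}{z!}\,\frac{P(z+b)}{r(b)}=\frac{e^{-\Lambda}Z(z+b)}{z!\,r(b)} .$$
Therefore
$$c_j=\sum_{|b|=j}\frac{J(b)\chi(b)}{b!\,r(b)},\qquad \chi(b):=\sum_z\frac{P(z)^2}{P^b(z)}\ge1.\tag{3}$$

Now observe the same population at rates $\alpha_a/\lambda$, and mark the corresponding quantities with a star. We compare the three factors in (3).

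First, $r(b)=\lambda^jr_*(b)$.

Second, the reweighting of the population does not depend on the rates. So keeping each sighting with probability $\lambda$ maps $P_*$ to $P$, and also maps $P^b_*$ to $P^b$. The data processing inequality for the $\chi^2$ divergence gives
$$\chi(b)\le\chi_*(b).\tag{4}$$

Third, $\lambda_*(x)\le1$, so $w(S)\le\lambda^{|S|}e^{1-\lambda}w_*(S)$. A connected multigraph with $j$ edges has at most $j+1$ vertices. Hence
$$J(b)\le\lambda^{2j}e^{(1-\lambda)(j+1)}J_*(b).\tag{5}$$

Substituting in (3) gives $c_j\le e^{1-\lambda}\theta^jc_{j,*}$. The theorem follows from $\sum_jc_{j,*}\le M$. □

The threshold is sharp. Take a fixed population of size $M$ and a single cell that contains everyone. Two posterior samples assign about $\lambda M$ sightings to individuals independently and uniformly. The resulting random bipartite multigraph has a giant component when $\lambda>1$.

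**An Enlarged State Space.** Theorem 4 suggests moving between partitions one component at a time. However, there are superpolynomially many candidate components of logarithmic size. We therefore assemble a replacement next to the current partition, one block at a time.

Fix a cutoff $s\ge1$. A *state* is a pair $(\pi,\tau)$ with $W(\pi)W(\tau)>0$. Here $\pi$ partitions $Y$, and $\tau$ partitions a set $B\subseteq Y$ of size at most $s$. We require that either $B$ is empty or the pair $(\pi|_B,\tau)$ is connected, where $\pi|_B$ is the partition induced on $B$. The weight of the state is
$$\omega(\pi,\tau)=\Pi(\pi)\,\frac{W(\tau)}{Z(B)} .\tag{6}$$

The *base states* $(\pi,\emptyset)$ have weights $\Pi(\pi)$. Let $\Xi$ be the total weight of all states. Although there are very many states, $\Xi$ is small on average.

**Lemma 1.** *If $\lambda(x)\le1$ for all $x$, then $E\,\Xi\le2e^{2s}M$.*

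*Proof.* Fix an abstract set $B$ with count vector $b$, and a partition $\sigma$ of $B$. Count the cell-preserving injections $B\to Y$ under which the true partition induces $\sigma$. Such an injection chooses a distinct individual for each block, and then distinct sightings of that individual.

By the factorial moment formulas for Poisson processes (Last & Penrose, 2017, Chapter 4), the expected number of these injections is
$$\prod_{S\in\sigma}\sum_x\nu(x)\prod_{a\in S}\alpha_a\mathbf 1\{x\in a\}\le e^{|b|}W(\sigma).$$
The expected number of all cell-preserving injections is $r(b)$. Summing over $\sigma$ therefore gives $r(b)\le e^{|b|}Z(b)$.

The true partition has law $\Pi$ given $y$, and each subset of $Y$ with count vector $b$ is the image of $b!$ injections. So
$$E\,\Xi-1\le e^s\sum_{1\le|b|\le s}\frac{J(b)}{b!\,Z(b)}\le e^{2s}\sum_{b\ne0}\frac{J(b)}{b!\,r(b)}\le e^{2s}\sum_jc_j\le e^{2s}M,$$
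where the third inequality uses (3). □

**Proposing Blocks.** Put $\gamma(S)=w(S)/Z(S)$, with $\gamma(\emptyset)=1$ and $0/0=0$. Then $\gamma\le1$. A single block is connected with any partition of it, so
$$\sum_{S\subseteq Y,\ |S|\le s}\gamma(S)\le\Xi .\tag{7}$$

We need to propose each block $S$ with a known probability that is at least $\gamma(S)$ divided by a polynomial. Assume that $1\le|Y|\le m$. Assume also, for some $H\ge1$, that
$$\text{every clique configuration has }\tilde\nu\text{-mass }0\text{ or at least }1/H.\tag{8}$$
Both conditions will be arranged later.

Attach each sighting as a leaf to a clique that contains the variables of its cell. Root the junction tree and duplicate cliques to make it binary. Discard branches without sightings and suppress nodes with one child. The result is a binary tree with leaf set $Y$ and at most $2m$ nodes. Let $R_v$ be the set of leaves below $v$.

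Each node $v$ has a clique $C$ such that, under $\tilde\nu$, the cells of $R_v$ are independent of those of $Y\setminus R_v$ given $x_C$. Thus $w(S)=\sum_z\tilde\nu(x_C=z)f(z)g(z)$, where $f$ and $g$ are the conditional means of the factors from $S\cap R_v$ and $S\setminus R_v$. By (8),
$$w(S)\le H\,w(S\cap R_v)\,w(S\setminus R_v).\tag{9}$$
Let $I$ be a set of pairwise incomparable nodes, and put $R_I=\bigcup_{u\in I}R_u$. Repeated use of (9) and (1) gives
$$\gamma(S)\le H^{|I|}\,\gamma(S\setminus R_I)\prod_{u\in I}\gamma(S\cap R_u).\tag{10}$$

**Lemma 2.** *Let $A=2mH^2$, and let $Q\ge A\Xi$ be an integer. There is a function $q$ on sets of size at most $s$ with $\gamma\le q\le A\gamma$ and the following properties. It can be evaluated in time $\mathrm{poly}(m,D,3^s)$. The law that returns each $S$ with probability $q(S)/Q$, and otherwise returns nothing, can be sampled in time $\mathrm{poly}(m,D,Q,3^s)$ within total variation distance $6mA^2\Xi^2/Q^2$.*

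*Proof.* At a leaf $v$, put $q_v=1$ on both subsets of $R_v$. At a node with children $v_1,v_2$, for $S\subseteq R_v$ with $|S|\le s$, put
$$q_v(S)=\min\{A\gamma(S),\ q_{v_1}(S\cap R_{v_1})\,q_{v_2}(S\cap R_{v_2})\}.$$
Let $q$ be this function at the root.

Unfolding the recursion expresses $q_v(S)$ as $\prod_{u\in I}A\gamma(S\cap R_u)$ for some set $I$ of incomparable nodes. If $I$ is empty the product is one. Otherwise (10) bounds it below by $(A/H)^{|I|}\gamma(S)$. Hence
$$\min\{1,(A/H)\gamma(S)\}\le q_v(S)\le A\gamma(S).\tag{11}$$

Build random lists from the leaves upward. The list of a leaf contains both of its subsets. The list $\mathcal L_v$ takes each union $S=S_1\cup S_2$ with $S_i\in\mathcal L_{v_i}$ and $|S|\le s$, independently with probability $q_v(S)/(q_{v_1}(S_1)q_{v_2}(S_2))$. By induction, $\Pr(S\in\mathcal L_v)=q_v(S)$. So $E|\mathcal L_v|\le A\Xi$ by (7).

To bound the second moment, index the independent coins by pairs $(u,S\cap R_u)$. Two sets $S,S'$ share a coin at $u$ exactly when they agree on $R_u$. Among the maximal nodes where they agree, let $I$ consist of those with $q_u(S\cap R_u)<1$. By (10) and (11),
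$$\Pr(S'\in\mathcal L_v\mid S\in\mathcal L_v)=\frac{q_v(S')}{\prod_{u\in I}q_u(S\cap R_u)}\le A\Big(\frac{H^2}{A}\Big)^{|I|}\gamma(S'\setminus R_I).$$
Given $S$, the set $S'$ is determined by $I$ and $S'\setminus R_I$. The sum over $S'$ is therefore at most $A(1+\frac1{2m})^{2m}\Xi\le eA\Xi$. Hence $E|\mathcal L_v|^2\le eA^2\Xi^2$.

The sampler aborts if any list has more than $Q$ entries. Otherwise it draws a uniform index in $[Q]$ and returns that entry of the root list, if there is one. It aborts with probability at most $2m\,eA^2\Xi^2/Q^2$. Its total variation error is $E[\,|\mathcal L_{\rm root}|\mathbf 1\{\text{abort}\}]/Q$, and Cauchy–Schwarz gives the stated bound. □

**The Markov Chain.** From $(\pi,\tau)$, the chain stays put with probability $1/2$. It attempts each of the following moves with probability $1/6$, and rejects any move that does not lead to a state.

- *Add.* Draw $T$ with probability $q(T)/Q$. If $T$ is nonempty and disjoint from $B$, add it to $\tau$ with probability $w(T)Z(B)/(q(T)Z(B\cup T))$.
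- *Remove.* Draw a uniform index in $[Q]$ and remove that block of $\tau$, if there is one.
- *Swap.* If $B$ is a union of blocks of $\pi$, exchange those blocks with $\tau$.

By (1), the acceptance probability for an addition is at most $\gamma(T)/q(T)\le1$. The chain is reversible with respect to $\omega$. An add/remove edge has conductance $\omega(\pi,\tau)/(6Q)$, where $\tau$ is the larger of the two families. A swap preserves $\omega$ and has conductance $\omega(\pi,\tau)/6$.

Let $\delta$ be the probability, given $y$, that two independent draws from $\Pi$ have a component larger than $s$.

**Lemma 3.** *Start the chain at a base state whose law is at most $G\,\Pi$. Its law at the $t$th return to the base states is within total variation distance $G\sqrt{18mQ/t+\delta}$ of $\Pi$. The expected number of steps is at most $Gt\,\Xi$.*

*Proof.* Every state can reach a base state by removals, because a connected graph has a vertex whose deletion does not disconnect it. We apply this to the graph on the blocks of $\tau$ in which two blocks are adjacent if they meet a common block of $\pi$.

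Let $\mathcal K$ be the chain observed only at base states. It is lazy and reversible with respect to $\Pi$. We use two standard facts (Aldous & Fill, 2002).

- By Kac's formula, the mean return time from $\Pi$ is $\Xi$. The law at every return is at most $G\,\Pi$, so this proves the second claim.
- The Dirichlet form $\mathcal E(f)=\langle f,f-\mathcal Kf\rangle_\Pi$ equals the energy of the harmonic extension of $f$ to all states. This energy is the sum over edges of conductance times squared difference.

For each pair $\pi,\pi'$ whose components have size at most $s$, define a path from $(\pi,\emptyset)$ to $(\pi',\emptyset)$. Process the components in order of their least sightings. Within a component, add the blocks of $\pi'$ in an order that keeps the state connected. Then swap. Then remove the blocks of $\pi$, again keeping the state connected. The path has at most $3m$ edges.

Fix a directed edge. For an addition or removal, let $(\sigma,\tau)$ be its endpoint with the larger family. For a swap, let $(\sigma,\tau)$ be its initial state. Suppose the path of $(\pi,\pi')$ uses this edge. On each component, $\sigma$ agrees with one of $\pi,\pi'$. Let $\sigma'$ agree with the other. Then
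$$\tau\subseteq\sigma',\qquad\Pi(\pi)\Pi(\pi')=\Pi(\sigma)\Pi(\sigma').$$

The edge and $\sigma'$ determine $(\pi,\pi')$. Indeed, $(\sigma,\sigma')$ has the same components, $\tau$ identifies the current component, and the type of move tells whether it has been swapped. By (1), the total mass $\Pi(\pi)\Pi(\pi')$ routed through the edge is at most
$$\Pi(\sigma)\sum_{\sigma'\supseteq\tau}\Pi(\sigma')=\Pi(\sigma)\frac{W(\tau)Z(Y\setminus B)}{Z(Y)}\le\omega(\sigma,\tau).$$

Counting both directions, each edge carries at most $12Q$ times its conductance. Apply Cauchy–Schwarz along the paths, and bound the remaining pairs trivially. For $0\le f\le G$ this gives
$$\mathrm{Var}_\Pi f\le18mQ\,\mathcal E(f)+\delta G^2.\tag{12}$$

Let $f_i$ be the density with respect to $\Pi$ at the $i$th return, so $0\le f_i\le G$. The spectrum of $\mathcal K$ lies in $[0,1]$, so $0\le\mathcal E(f_i)\le\mathrm{Var}f_i-\mathrm{Var}f_{i+1}$. Summing (12) over $i<t$ yields $t\,\mathrm{Var}f_t\le18mQG^2+t\delta G^2$. Total variation distance is at most $\sqrt{\mathrm{Var}f_t}$. □

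**Putting the Steps Together.** It remains to arrange (8), to provide a starting law, and to fix the population size.

*Proof of Theorem 1.* Let $\xi>0$ be an error parameter to be chosen at the end.

*Pruning.* Start with $\nu=M\mu$. While some clique configuration has mass in $(0,\xi/D)$, set $\nu$ to zero on it. This happens at most $D$ times and removes mass at most $\xi$. It therefore changes the law of the Poisson population by at most $\xi$. The pruned $\nu$ still factorizes. Since $\tilde\nu\ge\nu/e$, condition (8) holds with $H=eD/\xi$, at the given rates and at all smaller rates.

*Revealing the sightings.* Put $m=\lceil M/\xi\rceil$ and $\ell=\lceil m^2/\xi\rceil$. Assign each sighting an independent uniform stage in $[\ell]$, and let $Y_j$ contain the sightings with stage at most $j$. Then $Y_j$ is distributed as data from the model with rates $(j/\ell)\alpha_a$. Mark that model's quantities with the subscript $j$. With probability at least $1-2\xi$, we have $|Y|\le m$ and no two sightings share a stage.

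Begin with the empty partition. At stage $j$, insert the new sighting, if any, as a singleton. Then, if $Y_j$ is nonempty, run the chain for $\Pi_j$.

Suppose the previous partition has law exactly $\Pi_{j-1}$. For $j\ge2$, changing the rates multiplies $w(S)$ by $(j/(j-1))^{|S|}$ and by a factor in $[e^{-1/\ell},1]$. This changes posterior probabilities on $Y_{j-1}$ by a factor of at most $e$. If the new sighting is $a$, then (9) at the leaf $a$ gives
$$Z_j(Y_j)\le(1+mH)\,w_j(\{a\})\,Z_j(Y_{j-1}).\tag{13}$$
So the starting law is at most $G\,\Pi_j$, where $G=e(1+mH)$.

*Parameters.* Put $\beta=\xi/(G\ell^2)$ and $\bar\delta=(\beta/G)^2$. Let $s$ be the least positive integer with $\ell eM\theta^s\le\xi\bar\delta$, and put $\bar\Xi=2\ell e^{2s}M/\xi$. By Theorem 4, Lemma 1 and Markov's inequality, with probability at least $1-2\xi$ every stage has $\delta\le\bar\delta$ and $\Xi\le\bar\Xi$.

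Run each stage for $t=\lceil18mQ/\bar\delta\rceil$ returns, and abort if it takes more than $Gt\bar\Xi/\beta$ steps. This limit grows linearly in $Q$, while the error per step in Lemma 2 decays as $Q^{-2}$. We can therefore choose $Q\ge A\bar\Xi$, polynomial in the other parameters, so that the proposal errors in a stage total at most $\beta$.

By Lemma 3, each stage contributes at most $\sqrt2\beta$ from mixing, $\beta$ from the step limit and $\beta$ from proposals. Applying a Markov kernel does not increase earlier errors. So outside an event of probability $4\xi$ over the data and stages, the output of every stage is within $4\ell\beta=4\xi/(G\ell)$ of its posterior.

The algorithm also aborts if $|Y|>m$, if two sightings share a stage, or if a sighting has weight zero. Since $\log(1/\theta)\ge(1-\lambda)^2/2$, we have $s=O((1-\lambda)^{-2}\log(MD/\xi))$. The running time is thus always $(MD/\xi)^{O((1-\lambda)^{-2})}$.

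*Likelihood.* By (2), it suffices to estimate $Z_\ell(Y)$. This is a telescoping product of at most $2\ell$ ratios of two kinds.

- The ratio $Z_j(Y_{j-1})/Z_{j-1}(Y_{j-1})$ is the mean of $W_j/W_{j-1}$ under $\Pi_{j-1}$. That variable ranges over a factor of at most $e$.
- The ratio $w_j(\{a\})Z_j(Y_{j-1})/Z_j(Y_j)$ is the probability under $\Pi_j$ that $a$ is a singleton. It is at least $1/G$ by (13).

Polynomially many independent runs, with the stages held fixed, estimate each ratio within relative error $O(\xi/\ell)$. The total failure probability can be made at most $\xi$.

Now undo the pruning and apply Markov's inequality. For $\nu=M\mu$, the following hold for all $y$ outside a set of $P$-probability $O(\sqrt\xi)$. The population sampler has error $O(\sqrt\xi)$. Pruning changes $P(y)$ by a factor $1\pm\sqrt\xi$. The estimate of $P(y)$ has relative error $O(\sqrt\xi)$ with probability $1-O(\sqrt\xi)$.

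*Fixed population size.* The CGM is the Poisson model conditioned on having $M$ individuals. This event has probability $\kappa\ge1/(e\sqrt M)$. Let $h(y)$ be its probability given $y$. Then
$$p(y)=P(y)h(y)/\kappa .$$
So the exceptional set above has $p$-probability $O(\sqrt{M\xi})$. Also, $h(y)\ge\kappa\varepsilon/2$ outside a set of $p$-probability $\varepsilon/2$.

For all remaining $y$, repeat the sampler until it returns $M$ individuals, up to a polynomial number of attempts, and list them in random order. Repeated runs also estimate $h(y)$, and hence $p(y)$. Averaging accepted samples estimates the at most $D$ entries of $E[\mathbf n\mid y]$, since every count lies in $[0,M]$.

These steps use $\mathrm{poly}(MD/\varepsilon)$ calls to the sampler, a number that does not depend on $\xi$. Taking $\xi$ to be a sufficiently large constant power of $\varepsilon/(MD)$ proves (a) and (b). □

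**Inference for Learning.** Theorem 1(b) computes the E step at the parameters that generated the data. It also tolerates some mismatch. If the data have law $p'$ with $\sum_yp'(y)^2/p(y)\le\Gamma$, then by Cauchy–Schwarz the exceptional set has $p'$-probability at most $\sqrt{\Gamma\varepsilon}$. Polynomial $\Gamma$ therefore costs only polynomial time. The theorem does not cover EM from an arbitrary starting point.

## 6. Conclusion

We showed that Poisson noise changes the complexity of inference in collective graphical models on typical data. If each individual is expected to be sighted at most $\lambda<1$ times, then approximate sampling, marginal inference and likelihood evaluation take time polynomial in $M$, $N$ and $L^K$, for all potentials. Under Hypothesis X, a large constant detection rate makes marginal inference exponentially hard on a four-node tree.

Our polynomial has large degree, and we make no claim that the algorithm is practical. Two questions remain open: where between the two constants the computational transition lies, and whether the dependence on $M$ can be reduced to a polynomial in $\log M$.

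## References

Aldous, D. and Fill, J. A. *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph, 2002.

Alekhnovich, M. More on average case vs approximation complexity. *FOCS*, 2003.

Arenas, M., Croquevielle, L. A., Jayaram, R., and Riveros, C. When is approximate counting for conjunctive queries tractable? *STOC*, 2021.

Barbour, A. D. and Hall, P. On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society*, 95, 1984.

Basu, A., Hsieh, J.-T., Lin, A. D., and Manohar, P. Solving random planted CSPs below the $n^{k/2}$ threshold. *ICALP*, 2026.

Chen, X. and Liu, K. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.

Feige, U. Relations between average case complexity and approximation complexity. *STOC*, 2002.

Grigoriev, D. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259, 2001.

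Huang, B., Mohanty, S., Rajaraman, A., and Wu, D. X. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. *STOC*, 2025.

Impagliazzo, R. and Luby, M. One-way functions are essential for complexity based cryptography. *FOCS*, 1989.

Jerrum, M. and Sinclair, A. Approximating the permanent. *SIAM Journal on Computing*, 18, 1989.

Jerrum, M., Sinclair, A., and Vigoda, E. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 51, 2004.

Last, G. and Penrose, M. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

Liu, L.-P., Sheldon, D., and Dietterich, T. G. Gaussian approximation of collective graphical models. *ICML*, 2014.

Meel, K. S. and de Colnet, A. #CFG and #DNNF admit FPRAS. arXiv preprint, 2024.

Neyman, J. and Scott, E. L. Statistical approach to problems of cosmology. *Journal of the Royal Statistical Society B*, 20, 1958.

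Röckner, M. and Wang, F.-Y. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *Journal of Functional Analysis*, 185, 2001.

Schoenebeck, G. Linear level Lasserre lower bounds for certain $k$-CSPs. *FOCS*, 2008.

Sheldon, D. and Dietterich, T. G. Collective graphical models. *NIPS*, 2011.

Sheldon, D., Sun, T., Kumar, A., and Dietterich, T. G. Approximate inference in collective graphical models. *ICML*, 2013.

Singh, R., Haasler, I., Zhang, Q., Karlsson, J., and Chen, Y. Inference with aggregate data: An optimal transport approach. arXiv:2003.13933, 2020.

Song, R., Yin, Y., and Zhao, J. Counting hypergraph matchings up to uniqueness threshold. *Information and Computation*, 266, 2019.

Sun, T., Sheldon, D., and Kumar, A. Message passing for collective graphical models. *ICML*, 2015.

van den Berg, J. and Maes, C. Disagreement percolation in the study of Markov fields. *Annals of Probability*, 22, 1994.
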